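# Risk Bounds at the Full Sample Size for Arbitrary Learning Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—When labels are noisy, any $M$ learning algorithms can be combined into one that competes with the best of them trained on the same number $n$ of examples. The excess expected risk is $O(\ln(Mn)/\sqrt n)$ for mixable losses, and the square root of this quantity for arbitrary bounded losses. Nothing is assumed about the stability or the learning curves of the algorithms. In particular, one can compete with every hypothesis of an on-line ensemble, including the last. Both rates are optimal for $M\ge n$, and without noise no vanishing remainder is possible.**

***Index Terms*—Aggregation, lower bounds, on-line learning, oracle inequalities, risk bounds.**

## I. Introduction

An on-line algorithm run on $n$ independent and identically distributed (i.i.d.) examples produces an ensemble of hypotheses $H_0,\dots,H_n$. Cesa-Bianchi and Gentile [7] showed how to select a good member of this ensemble without assuming anything about the algorithm. Their rule tests $H_t$ on the $n-t$ examples it has not seen, and competes with $H_t$ up to a penalty that can be of order $\sqrt{(\ln n)/(n-t)}$. The guarantee thus deteriorates for the hypotheses trained on the most data, and says nothing about $H_n$.

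Other general methods for choosing among learning algorithms have the same limitation. Oracle inequalities for hold-out and cross-validation compare with algorithms trained on $n-k$ examples, with a remainder that vanishes only if $k$ grows [12], [19]. Progressive validation, sequential mixing, and their refinements concern an average over training sizes [6], [18], [20]. To deduce anything about sample size $n$, one needs an assumption on the learning curve. Oracle inequalities without sample splitting are known for special procedures, such as affine estimators [8], [13] and Lipschitz estimators [5] in Gaussian regression. Limits on assumption-free evaluation are proved in [10], [15].

We show that noise in the labels suffices to remove this limitation. Write $\bar R(\mathtt A)$ for the expected risk of an algorithm $\mathtt A$ trained on $n$ examples. Given arbitrary algorithms $\mathtt A_1,\dots,\mathtt A_M$, we construct an algorithm $\mathtt G$ that uses $n$ examples and satisfies

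$$
\bar R(\mathtt G)\le\min_j\bar R(\mathtt A_j)+
\begin{cases}
O\big(\ln(Mn)/\sqrt n\big)&\text{for mixable losses,}\\[2pt]
O\big(\sqrt{\ln(Mn)}\,/\,n^{1/4}\big)&\text{for all bounded losses.}
\end{cases}
$$

The algorithms are used as black boxes, and each is run $\sqrt n$ times on average per prediction. The distribution of the instances is arbitrary and unknown. To our knowledge, these are the first oracle inequalities for arbitrary algorithms with the same sample size on both sides.

We prove matching lower bounds for $M\ge n$. They apply to all procedures, including those that know the algorithms and have unlimited computation. Thus, at a fixed noise level, $M$ algorithms can always be combined at vanishing cost if and only if $\ln M=o(\sqrt n)$. Without noise, even two algorithms cannot always be combined. We also give a tail bound, and show that with noisy binary labels and a known instance distribution the realized risk of $H_n$ can be estimated from its own training sample.

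The upper bounds rest on two observations. First, if one noisy label at a random position is replaced by a forged one, the law of the sample changes by only $O(1/\sqrt n)$. This effect is familiar from sample amplification [2] and privacy amplification by shuffling [4]. Second, repeated forging creates an artificial past for the prediction to be made, and shifting this past by one trial hardly changes its law. An on-line regret bound then controls the *last* trial, instead of the average over trials. The second observation is the main new step.

*Notation:* An example is a pair $Z=(X,Y)$ drawn from a distribution $P$ on $\mathcal X\times\mathcal Y$, and $S=(Z_1,\dots,Z_n)$ is an i.i.d. sample. A hypothesis is a map $H$ from $\mathcal X$ to a decision space $\mathcal D$. Its risk is $R(H)=\mathbb E\,\ell(H(X),Y)$, where $0\le\ell\le1$. An algorithm is a measurable, possibly randomized map from samples to hypotheses, and $\bar R(\mathtt A)=\mathbb E R(\mathtt A(S))$.

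The loss is *$\eta$-mixable* if, for all decisions $d_j$ and probability weights $w_j$, some decision $d$ satisfies

$$\ell(d,y)\le-\frac1\eta\ln\sum_jw_je^{-\eta\ell(d_j,y)}\quad\text{for all }y.$$

The square loss on $[0,1]$ is $1$-mixable. The letters $c,C,C',\dots$ denote positive absolute constants.

## II. A Bound on the Last Trial

Fix a conditional distribution $q(\cdot\mid x)$ on labels from which we can sample. We call $P$ *$\chi$-noisy* if $q(\cdot\mid x)$ has a density $f(x,\cdot)$ with respect to $P(\cdot\mid x)$ for almost every $x$, and

$$\mathbb E\,(f(X,Y)-1)^2\le\chi .$$

For example, if labels are binary and each has conditional probability at least $\nu$, then the uniform $q$ gives $\chi=1/(4\nu)$. On any label space, $P(\cdot\mid x)\ge\nu q(\cdot\mid x)$ gives $\chi=1/\nu-1$.

A *trial* is a triple $\omega=(S,x,y)$ consisting of a sample of size $n$, an instance, and a label. A *forger* is a randomized map from pairs $(S,x)$ to trials. Its *defect* $\Delta$ is the total variation distance between $P^{n+1}$ and the law of its output, when its input is an i.i.d. sample and an independent instance.

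The *label forger* draws $i$ uniformly from $\{1,\dots,n\}$ and $y'$ from $q(\cdot\mid x)$. It outputs $(S',X_i,Y_i)$, where $S'$ is $S$ with its $i$th example replaced by $(x,y')$. A genuine example thus becomes available for testing, while the training sample keeps its size.

*Lemma 1:* If $P$ is $\chi$-noisy, the label forger has defect $\Delta\le\frac12\sqrt{\chi/n}$.

*Proof:* Given $i$, the output has density $f(Z_i')$ with respect to $P^{n+1}$, where $Z'_i$ is the $i$th entry of $S'$. Its unconditional density is therefore $n^{-1}\sum_if(Z_i')$. Under $P^{n+1}$ this has mean $1$ and variance at most $\chi/n$. The defect is half its mean absolute deviation. □

Let $\mathtt B$ be an on-line algorithm that, on each trial, sees $(S,x)$, makes a decision, and then sees $y$. It may decide by specifying a distribution on $\mathcal D$, in which case its loss is the expected loss. Its *regret* to a deterministic algorithm $\mathtt A$ on that trial is its loss minus $\ell(\mathtt A(S)(x),y)$. We say that $\mathtt B$ has *interval regret $(B,r)$* if, on every sequence of trials, its total regret over every interval $I$ of consecutive trials is at most $B+r|I|$.

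Given $\mathtt B$, a forger, and $0<\alpha<1$, define $\mathtt G$ as follows. To predict at $x$ from the sample $S$:

1. Draw $K$ with $\mathbb P(K=k)=\alpha(1-\alpha)^k$ for $k\ge0$.
2. Put $(S_0,x_0)=(S,x)$. For $s=1,\dots,K$, obtain $\omega_s=(S_s,x_s,y_s)$ by applying the forger to $(S_{s-1},x_{s-1})$.
3. Run $\mathtt B$ on $\omega_K,\omega_{K-1},\dots,\omega_1$, in this order. Output its decision on $(S_0,x_0)$.

*Proposition 2:* If $\mathtt B$ has interval regret $(B,r)$ with respect to $\mathtt A$, then

$$\bar R(\mathtt G)\le\bar R(\mathtt A)+r+(B+2)\Delta+\frac{\alpha B}{1-\alpha}.$$

Only the defect of a single forging step appears here. The oldest trials may be far from genuine. The proof uses the backward representation of a queue due to Loynes [14].

*Proof:* Let $\omega_0=(S,x,y)$ have law $P^{n+1}$, where $y$ is the unseen test label. Let $\rho_s\in[-1,1]$ be the regret of $\mathtt B$ on $\omega_s$. Then $\bar R(\mathtt G)-\bar R(\mathtt A)=\mathbb E\rho_0$. Define

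$$Q_s=\max_{s\le u\le K}\ \sum_{i=s+1}^u(\rho_i-r),$$

where an empty sum is zero. The interval regret bound gives $0\le Q_s\le B$. If $K\ge1$, then

$$Q_0\ge Q_1+\rho_1-r. \tag{1}$$

Set $\varphi(\omega)=\mathbb E[Q_0+\rho_0\mid\omega_0=\omega]$. This function is defined for every $\omega$ by the procedure above, and takes values in $[-1,B+1]$.

Given $K\ge1$, the variable $K-1$ has the same law as $K$. Moreover, the trials $\omega_2,\omega_3,\dots$ are generated from $\omega_1$ exactly as $\omega_1,\omega_2,\dots$ are generated from $\omega_0$. Hence

$$\mathbb E[Q_1+\rho_1\mid K\ge1]=\mathbb E\varphi(\omega_1)\ge\mathbb E\varphi(\omega_0)-(B+2)\Delta .$$

Taking expectations in (1), and using $Q_0=0$ when $K=0$, we obtain

$$\mathbb EQ_0\ge(1-\alpha)\big(\mathbb EQ_0+\mathbb E\rho_0-(B+2)\Delta-r\big).$$

Solve for $\mathbb E\rho_0$ and use $\mathbb EQ_0\le B$. □

## III. Competing With Every Hypothesis in the Ensemble

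For $\mathtt B$ we use the Fixed-Share algorithm of Herbster and Warmuth [11], with $\mathtt A_1,\dots,\mathtt A_M$ as experts. Let $\ell_{t,j}$ be the loss of expert $j$ on the $t$th trial presented. Starting from uniform weights, put

$$w_{t+1,j}=\Big(1-\frac1n\Big)\frac{w_{t,j}e^{-\eta\ell_{t,j}}}{\sum_iw_{t,i}e^{-\eta\ell_{t,i}}}+\frac1{Mn}.$$

For an $\eta$-mixable loss, $\mathtt B$ makes the decision supplied by mixability. Otherwise it follows an expert drawn from $w_t$. We recall the standard analysis.

*Lemma 3:* Let $n\ge2$. With respect to each expert, $\mathtt B$ has interval regret $(B,r)$ with $B=\ln(Mn)/\eta$. Here $r=2/(\eta n)$ for an $\eta$-mixable loss, and $r=2/(\eta n)+\eta/8$ in general.

*Proof:* Let $m_t=-\eta^{-1}\ln\sum_iw_{t,i}e^{-\eta\ell_{t,i}}$. The update gives

$$\eta(m_t-\ell_{t,j})\le\ln w_{t+1,j}-\ln w_{t,j}+2/n .$$

Sum over an interval and use $1/(Mn)\le w_{t,j}\le1$. The loss of $\mathtt B$ is at most $m_t$ in the mixable case. In general it is at most $m_t+\eta/8$, by Hoeffding's lemma. □

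This yields the main result.

*Theorem 4:* Let $n\ge4$ and $M\ge2$, and put

$$\varepsilon=\frac{(3+\sqrt\chi)\ln(Mn)}{\sqrt n}.$$

Given arbitrary algorithms $\mathtt A_1,\dots,\mathtt A_M$, let $\mathtt G$ use Fixed-Share, the label forger, and $\alpha=1/\sqrt n$. The following hold for every $\chi$-noisy $P$.

(i) If the loss is $\eta$-mixable with $\eta\le1$, then
$$\bar R(\mathtt G)\le\min_j\bar R(\mathtt A_j)+\varepsilon/\eta .$$

(ii) For any loss with values in $[0,1]$, the choice $\eta=\sqrt\varepsilon$ gives
$$\bar R(\mathtt G)\le\min_j\bar R(\mathtt A_j)+\tfrac98\sqrt\varepsilon .$$

In (i), the procedure does not need to know $\chi$. For an on-line algorithm, take as experts the $n+1$ maps $S\mapsto H_t$. At a fixed noise level, $\bar R(\mathtt G)$ then exceeds $\min_{0\le t\le n}\mathbb ER(H_t)$ by at most $O((\ln n)/\sqrt n)$ in case (i) and $O(\sqrt{\ln n}/n^{1/4})$ in case (ii). Unlike the penalty in [7], this remainder does not depend on $t$. On the other hand, it compares expected risks, whereas [7] compares realized ones.

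*Proof:* By conditioning on their random seeds, we may assume that the algorithms are deterministic. Part (ii) is trivial if $\varepsilon>1$, so in both parts we may assume $\eta\le1$. Then $B=\ln(Mn)/\eta\ge2$ and $2/(\eta n)\le B/n$. For any $\alpha\le1/2$, Proposition 2 and Lemma 3 bound the remainder in the mixable case by

$$\frac{\ln(Mn)}\eta\Big(\frac1n+2\Delta+2\alpha\Big). \tag{2}$$

With $\alpha=1/\sqrt n$, Lemma 1 shows that this is at most $\varepsilon/\eta$. In the general case we add $\eta/8$. □

A better forger gives a smaller remainder. Estimate $q$ from the first $\lfloor n/2\rfloor$ examples, and forge only at the remaining positions. Let $\bar\chi$ be the expectation of $(f-1)^2$, taken also over this estimate. The proof of Lemma 1, applied conditionally, gives $2\Delta\le\sqrt{2\bar\chi/n}$. With $\alpha=1/n$, bound (2) becomes

$$\frac{\ln(Mn)}\eta\left(\sqrt{\frac{2\bar\chi}n}+\frac3n\right).$$

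Suppose that $\bar\chi$ is of the same order as the excess risk of the best algorithm. The remainder is then negligible compared with that excess risk whenever $\bar\chi\gg\ln^2(Mn)/n$.

We next turn to realized risks. Suppose that $k\le n$ independent unlabeled instances are available. Label them using $q$, and substitute them for $k$ examples of $S$ at uniformly random distinct positions. Call the result $S'$. Let $\hat H$ be the hypothesis among $\mathtt A_1(S'),\dots,\mathtt A_M(S')$ with the least loss on the $k$ removed examples.

*Proposition 5:* If $P$ is $\chi$-noisy, then for all real $u$ and $0<\delta\le1$,

$$\mathbb P\left(R(\hat H)>u+\sqrt{\frac{2\ln(2M/\delta)}k}\right)\le\delta+\sqrt{e^{\chi k^2/n}\,\mathbb P\Big(\min_jR(\mathtt A_j(S))>u\Big)}.$$

With $k$ of order $\sqrt n$, a tail bound for the best fully trained hypothesis thus passes to a single selected hypothesis. This simpler argument does not yield Theorem 4, because forging $k$ labels can change an expected risk by order $k/\sqrt n$.

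*Proof:* The removed examples are i.i.d. and independent of $S'$. By Hoeffding's inequality, $R(\hat H)\le\min_jR(\mathtt A_j(S'))+\sqrt{2\ln(2M/\delta)/k}$ with probability at least $1-\delta$.

The density of $S'$ with respect to $P^n$ is the average of $\prod_{i\in I}f(Z_i)$ over $k$-subsets $I$. Its second moment is at most $\mathbb E(1+\chi)^{|I\cap I'|}$, for independent uniform $k$-subsets $I,I'$. This equals

$$\sum_{m=0}^k\binom km\chi^m\frac{k(k-1)\cdots(k-m+1)}{n(n-1)\cdots(n-m+1)}\le\Big(1+\frac{\chi k}n\Big)^k\le e^{\chi k^2/n}.$$

The Cauchy–Schwarz inequality finishes the proof. □

The last result of this section concerns the hypotheses trained on the unaltered sample.

*Theorem 6:* Let $\mathcal X$ be finite, let $\mu$ be a distribution on it, and consider the zero-one loss with $\mathcal Y=\mathcal D=\{-1,1\}$. Fix $0<\nu\le1/2$ and deterministic algorithms $\mathtt A_1,\dots,\mathtt A_M$, with $M\ge1$. There are deterministic statistics $U_1(S),\dots,U_M(S)$ such that

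$$\mathbb E\max_j\big|U_j(S)-R(\mathtt A_j(S))\big|\le3\left(\frac{\ln(2M)}{\sqrt{\nu n}}\right)^{1/4}$$

for every $P$ with marginal $\mu$ and $\nu\le P(Y=1\mid x)\le1-\nu$.

The bound does not depend on $|\mathcal X|$. It shows that the realized risk of $H_n$ can be estimated whatever the algorithm does. Minimizing $U_j$ selects, deterministically, a hypothesis whose risk exceeds the least realized risk by at most twice this bound in expectation. Gastpar *et al.* [10] showed that, for noiseless labels, some algorithms admit no accurate risk estimator. The proof below is nonconstructive, and bounds posterior uncertainty by the gain from further observations, in the spirit of [16].

*Proof:* Put $\tau=\ln(2M)/\sqrt{\nu n}$. We may assume $\tau<1$. The $[0,1]$-valued statistics form a compact convex set, on which the left-hand side is continuous and convex. By the minimax theorem, it suffices to attain the bound on average under each finitely supported prior on $P$.

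Let $\psi(x)=\mathbb E_P[Y\mid x]$. Let $\psi_t$ be its posterior mean given $t$ examples, and put $b(t)=\mathbb E\|\psi-\psi_t\|^2$, with the norm of $L_2(\mu)$. Given $t\ge n$ examples, insert at a uniform position one example with instance drawn from $\mu$ and a uniform label. As in Lemma 1, the result is within $1/(2\sqrt{\nu n})$ of $P^{t+1}$ in total variation. Applying the rule $\psi_{t+1}$ to it shows that $b(t)\le b(t+1)+2/\sqrt{\nu n}$, since squared errors are at most $4$. Therefore

$$\mathbb E\|\psi_{n+k}-\psi_n\|^2=b(n)-b(n+k)\le2k/\sqrt{\nu n}.$$

Write $h_j=\mathtt A_j(S)$, so that $R(h_j)=(1-\langle h_j,\psi\rangle)/2$. Take $U_j=(1-\langle h_j,\psi_n\rangle)/2$. For the analysis, let $e_j$ be the average of $Yh_j(X)$ over $k$ further examples. The maximal form of Hoeffding's inequality gives

$$\mathbb E\max_j|e_j-\langle h_j,\psi\rangle|\le\sqrt{2\ln(2M)/k}.$$

By conditional Jensen, the same bound holds with $\psi_{n+k}$ in place of $\psi$. Since $\|h_j\|=1$, the triangle inequality yields

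$$\mathbb E\max_j|U_j-R(h_j)|\le\sqrt{\frac{2\ln(2M)}k}+\frac12\sqrt{\frac{2k}{\sqrt{\nu n}}}.$$

Choose $k=\lceil k_0\rceil\le2k_0$, where $k_0=\ln(2M)/\sqrt\tau$. The right-hand side is then at most $(\sqrt2+1)\tau^{1/4}$. □

## IV. Lower Bounds

Fix $n$, a loss, and a class $\mathcal P$ of distributions. The cost of combining $M$ algorithms is

$$V(M)=\sup_{\mathtt A_1,\dots,\mathtt A_M}\ \inf_{\mathtt G}\ \sup_{P\in\mathcal P}\Big(\bar R(\mathtt G)-\min_j\bar R(\mathtt A_j)\Big),$$

where $\mathtt G$ now ranges over all algorithms using $n$ examples.

*Lemma 7:* For $M,M_0\ge2$, we have $V(M)\ge V(M_0)/\lceil\ln M_0/\ln M\rceil$.

*Proof:* The function $V$ is nondecreasing. To combine $MM'$ algorithms, split them into $M$ groups, combine each group, and combine the $M$ results. Hence $V(MM')\le V(M)+V(M')$, and $V(M^b)\le bV(M)$ for every positive integer $b$. □

*Theorem 8:* Let $n\ge1$ and $0\le\nu\le1/4$. There is a class of distributions on a finite space, with deterministic binary labels flipped with probability $\nu$, such that for the square loss and for the zero-one loss,

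$$V(M)\ge c\min\left\{1,\frac{\ln M}{1+\sqrt{\nu n}\,\ln(1/\nu)}\right\}\quad\text{for all }M\ge2.$$

For $\nu=0$ the denominator is read as $1$.

For fixed $\nu>0$ and $M\ge n$, this matches Theorem 4(i) whenever that bound is nontrivial. For $\nu=0$ it gives $V(2)\ge c$. The proof uses the usual random coding estimates near channel capacity (see, e.g., [17]).

*Proof:* Let $X$ be uniform on $\mathbb F_2^d$, and let $Y$ be $\langle\theta,X\rangle$ flipped with probability $\nu$. Give $\theta$ the uniform prior on $\mathbb F_2^d$.

Let $p_m$ be the law of $m$ flips, and put $\iota_m(e)=\log_2(2^mp_m(e))$. If $e$ is uniform, then $\mathbb E2^{\iota_m(e)}=1$. If $e\sim p_m$, then $\iota_m(e)$ has mean $mI$ and variance $mv$, where $I\in[0,1]$ is the channel capacity and $v\le\nu\log_2^2(1/\nu)$. Put

$$s=C(1+\sqrt{nv}),\qquad d=\lceil(n+1)I+s\rceil,\qquad d'=\max\{0,\lfloor nI-s\rfloor\}.$$

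We first show that no algorithm predicts well on average. Write $m=n+1$ examples as a matrix $\mathbf X$ and a vector $\mathbf y$. Their density with respect to the uniform law is

$$L=2^{-d}\sum_\theta2^{\iota_m(\mathbf y-\mathbf X\theta)}.$$

Let $L'$ retain only the terms with $\iota_m\le mI+s/2$. Under the uniform law, the vectors $\mathbf y-\mathbf X\theta$ are uniform and pairwise independent. Hence $\operatorname{Var}L'\le2^{-s/2}$. Chebyshev's inequality under $p_m$ gives $\mathbb E(L-L')\le4mv/s^2$.

The total variation distance from the uniform law is thus at most $4mv/s^2+2^{-s/4}$, which is at most $1/64$ for large $C$. Every algorithm therefore has average risk at least $r_0-1/64$, where $r_0=1/4$ for the square loss and $r_0=1/2$ for the zero-one loss.

Now define one algorithm for each value of the first $d-d'$ coordinates of $\theta$. It estimates the other coordinates by maximum likelihood and uses the optimal predictor for the estimate. The algorithm with the correct value cannot fail to recover $\theta$ if $d'=0$. Otherwise it fails only if the true parameter has $\iota_n<nI-s/2$, or some other candidate has $\iota_n\ge nI-s/2$. The residual vector of each other candidate is uniform. The failure probability is therefore at most

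$$4nv/s^2+2^{d'-nI+s/2}\le1/64 .$$

The optimal risk is $\nu(1-\nu)$ or $\nu$, respectively, and in both cases is at most $r_0-1/16$. It follows that $V(2^{d-d'})\ge1/32$. Since $d-d'\le2s+3$, Lemma 7 completes the proof. □

To match Theorem 4(ii), we need a signal that helps prediction while remaining hard to locate. We use a spiked random matrix just above its spectral threshold, a phenomenon discovered in [3]. The required finite-size estimates are proved below by standard methods.

Let $\mathbb S$ be the space of symmetric $N\times N$ matrices with the Frobenius inner product. Let $W$ be $\sqrt{2/N}$ times a standard Gaussian vector in $\mathbb S$. Besides Gaussian concentration, we use two published facts.

- By an orthogonal conjugation fixing $e_1$, the matrix $\sqrt N\,W$ can be made tridiagonal with independent entries on and above the diagonal. Its diagonal entries are $\mathcal N(0,2)$, and its $i$th off-diagonal entry is distributed as the norm of a standard Gaussian vector in $\mathbb R^{N-i}$ [9].
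- If two bounded Gaussian processes have equal means and the first has smaller increment variances, then its expected supremum is no larger (the Sudakov–Fernique inequality [1, Ch. 2]).

*Lemma 9:* There is a constant $C\ge1$ with the following property. Let $0<a\le1$ and $Na^3\ge C$. Let $T=W+(1+a)\sigma\sigma^\top$, where $\sigma$ is an independent uniform unit vector. Let $v$ be a top unit eigenvector of $T$, and let $L$ be the density of the law of $T$ with respect to that of $W$. With probability at least $3/4$,

$$\langle v,\sigma\rangle^2\ge a/12\qquad\text{and}\qquad L(T)\le\sqrt N\,e^{CNa^3}.$$

*Proof:* Let $\lambda(b)$ be the top eigenvalue of $W+(1+b)\sigma\sigma^\top$. We first show that, for $0\le b\le1$,

$$\mathbb P\big(\lambda(b)\le2+b^2/6\big)\le e^{-Nb^3/1728}\quad\text{if }Nb^3\ge30, \tag{3}$$

$$\mathbb E(\lambda(b)-2)_+\le4b^2+O(N^{-2/3}). \tag{4}$$

For these two bounds we may take $\sigma=e_1$, by rotation invariance.

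To prove (3), put $z=1/(1+b)$, and let $u$ be the unit vector with $u_i=u_1z^{i-1}>0$. Then $3b/4\le1-z^2\le u_1^2\le4b$. Let $\xi\le\lambda(b)$ be the Rayleigh quotient at $u$ of the tridiagonal form of $W+(1+b)e_1e_1^\top$. Its $i$th off-diagonal entry has mean at least $\sqrt{(N-i-1)/N}\ge1-(i+1)/N$. Therefore

$$
\mathbb E\xi\ge(1-z^2)\Big[\frac1z+2\sum_{i\ge1}z^{2i-1}\Big(1-\frac{i+1}N\Big)\Big]\ge2+\frac{b^2}2-\frac5{Nb}\ge2+\frac{b^2}3,
$$

where the added terms with $i\ge N$ are negative. As a function of independent standard Gaussians, $\xi$ has squared Lipschitz constant at most $6u_1^2/N\le24b/N$. Gaussian concentration gives (3).

Now use the same test vector with $b_0=(30/N)^{1/3}$ in place of $b$. Every $b\ge0$ satisfies $\lambda(b)\ge\xi-4b_0^2$, and so

$$\mathbb E(2-\lambda(b))_+\le4b_0^2+\sqrt{24b_0/N}=O(N^{-2/3}). \tag{5}$$

On the unit sphere, the increments of $u^\top Wu$ have variance at most $4\|u-u'\|^2/N$. Thus, for a standard Gaussian vector $g$,

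$$\mathbb E\lambda(b)\le\mathbb E\max_{\|u\|=1}\big[(1+b)u_1^2+2\langle g,u\rangle/\sqrt N\big].$$

Put $s=|u_1|$ and $r=\|(g_2,\dots,g_N)\|/\sqrt N$. Since $s^2/2+s^4/8\le1-\sqrt{1-s^2}\le s^2$, the bracket is at most

$$
2r+(b+2|r-1|)s^2+\frac{2|g_1|s}{\sqrt N}-\frac{s^4}4\le2r+4b^2+16(r-1)^2+\Big(\frac{2|g_1|}{\sqrt N}\Big)^{4/3}.
$$

We have $\mathbb Er\le1$ and $\mathbb E(r-1)^2\le2/N$. Together with (5), this proves (4).

Next, $\lambda(a)\le\lambda(0)+a\langle v,\sigma\rangle^2$. For large $C$, bounds (3) and (4) show that each of the events

$$\lambda(a)>2+a^2/6,\qquad\lambda(0)\le2+a^2/12,\qquad\lambda(a)\le2+100a^2$$

has probability at least $0.95$. The first two imply the claim about $v$.

Let $E$ be the set of matrices with top eigenvalue at most $2+100a^2$. Let $\sigma'$ be an independent copy of $\sigma$, and put $p=\langle\sigma,\sigma'\rangle$. The Gaussian change-of-measure formula gives

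$$\mathbb E[L(T)\mathbf 1_E(T)]=\mathbb E\Big[e^{N(1+a)^2p^2/2}\,\mathbf 1_E\big(W+(1+a)(\sigma\sigma^\top+\sigma'\sigma'^\top)\big)\Big].$$

The added matrix dominates $(1+|p|)uu^\top$ for some unit vector $u$ independent of $W$. If $|p|\ge25a$, then (3) bounds the conditional mean of the indicator by $e^{-N|p|^3/1728}$.

The density of $p$ on $[-1,1]$ is at most $\sqrt N(1-p^2)^{(N-3)/2}\le5\sqrt Ne^{-Np^2/2}$. The last expectation is therefore at most

$$10\sqrt N\,\sup_{|p|\le1}\exp\Big(\tfrac32Nap^2-\tfrac{N|p|^3}{1728}\mathbf 1\{|p|\ge25a\}\Big)\le10\sqrt Ne^{C'Na^3}.$$

By Markov's inequality, $L(T)\mathbf 1_E(T)\le200\sqrt Ne^{C'Na^3}$ with probability at least $0.95$. A union bound over the four events proves the lemma for large enough $C$. □

*Theorem 10:* Let $n$ exceed an absolute constant, let $M\ge n$, and put $\Lambda=\min\{\ln M,\sqrt n\}$.

(i) There are a $\{0,1\}$-valued loss and a class of $1$-noisy distributions for which $V(M)\ge c\sqrt{\Lambda}/n^{1/4}$.

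(ii) For binary classification with the zero-one loss, there is a class of $14$-noisy distributions for which $V(M)\ge c(\Lambda/n)^{1/3}$.

Part (i) matches Theorem 4(ii). Part (ii) shows that the rate for mixable losses is unattainable in binary classification.

*Proof:* Let $C$ be the constant of Lemma 9, and let $M_0$ be an integer chosen below. Draw $J$ uniformly from $\{1,\dots,M_0\}$ and $\sigma$ uniformly from the unit sphere. Let $\theta\in\mathbb S^{M_0}$ equal $\kappa\sigma\sigma^\top$ in block $J$ and zero elsewhere. Write $g$ for a standard Gaussian vector in $\mathbb S^{M_0}$, and $\Phi$ for the standard normal distribution function.

For (i), take a single instance. The label is a symbol $\perp$ with probability $1/2$, and is $\theta+g$ otherwise. This distribution is $1$-noisy for $q$ concentrated on $\perp$. A decision is a unit vector $h$. Its loss is $1$ if $Y\ne\perp$ and $\langle h,Y\rangle\le0$, and is $0$ otherwise. Thus

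$$R(h)=\frac{1-D(h)}4,\qquad D(h)=2\Phi(\langle h,\theta\rangle)-1 .$$

Set $N=\lceil8C\Lambda n^{3/2}\rceil$, $\kappa=\sqrt{N/n}$, and $\gamma=\sqrt\Lambda/n^{1/4}$. Let $t$ be the number of labels other than $\perp$. Let $F$ be the event $\sqrt n\le t-n/2\le2\sqrt n$, which has probability at least $c$. On $F$, the number $a=\kappa\sqrt{2t/N}-1$ lies between $1/(2\sqrt n)$ and $2/\sqrt n$.

For (ii), let $Y$ be a uniform sign and let $X=Y\theta+g$. Set $N=t=n$, $a=(C\Lambda/n)^{1/3}$, $\kappa=(1+a)/\sqrt2\le1$, and $\gamma=(\Lambda/n)^{1/3}$. Let $F$ be the sure event. For uniform $q$,

$$\mathbb E(f-1)^2=\mathbb E\sinh^2\langle\theta,X\rangle\le(e^2\cosh2-1)/2<14 .$$

Every classifier $h$ satisfies

$$R(h)=\frac{1-D(h)}2,\qquad D(h)=\mathbb E_g\big[h(g)e^{-\kappa^2/2}\sinh\langle\theta,g\rangle\big].$$

The two models share three properties.

First, there are numbers $\beta_j(h)\ge0$, not depending on $\theta$, with

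$$|D(h)|\le2\kappa\beta_J(h),\qquad\sum_j\beta_j(h)^2\le1. \tag{6}$$

In (i), take the norm of block $j$ of $h$. In (ii), take the norm of the projection of $h$, in Gaussian $L_2$, onto the mean-zero functions of block $j$. These subspaces are orthogonal, and $e^{-\kappa^2/2}\sinh\langle\theta,g\rangle$ belongs to the $J$th one and has squared norm $\sinh(\kappa^2)\le4\kappa^2$.

Second, the sample provides $t$ independent copies of $\theta+g$. They are the labels other than $\perp$ in (i), and the vectors $Y_iX_i$ in (ii). On $F$, let $T_j$ be $\sqrt{2/(Nt)}$ times the sum of their $j$th blocks. Given $t$, the matrix $T_J$ is distributed as in Lemma 9. By sufficiency, the likelihood ratio of the sample under $J=j$ against $\theta=0$ is $L(T_j)$.

Third, on $F$ we have $C\le Na^3\le128C\Lambda$ and $\kappa a\ge\gamma/2$. Since $\Lambda\ge\ln n$, there is a constant $C'$ such that $\sqrt Ne^{CNa^3}$, $\kappa$, and $1/\gamma$ are all at most $e^{C'\Lambda}$.

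Let $\mathtt A_j$ be a Bayes rule for the prior conditioned on $J=j$. Let $F'$ be the event that $F$ holds and $L(T_J)\le e^{C'\Lambda}$. It is determined by $(J,S)$. Since $\mathtt A_J$ maximizes the conditional mean of $D$ given $(J,S)$, every $\mathtt G$ satisfies

$$\mathbb E\big[D(\mathtt A_J(S))-D(\mathtt G(S))\big]\ge\mathbb E\big[D(\mathtt A_J(S))\mathbf 1_{F'}\big]-\mathbb E\big[D(\mathtt G(S))\mathbf 1_{F'}\big]. \tag{7}$$

Let $v$ be a top unit eigenvector of $T_J$. Place $vv^\top$ in block $J$, and use it as the decision in (i) or as a linear classifier in (ii). This hypothesis has

$$D=2\Phi(\kappa\langle v,\sigma\rangle^2)-1\ge0.$$

By Lemma 9, with probability at least $\frac34\mathbb P(F)$ the event $F'$ holds and $D\ge2\Phi(\gamma/24)-1$. The Bayes rule does at least as well on $F'$, and $\gamma\le1$. Hence the first term on the right of (7) is at least $c\gamma$.

Write $\mathbb E_0$ for expectation under $\theta=0$. By (6) and a change of measure, the second term is at most

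$$\frac{2\kappa e^{C'\Lambda}}{M_0}\sum_j\mathbb E_0\,\beta_j(\mathtt G(S))\le\frac{2e^{2C'\Lambda}}{\sqrt{M_0}}.$$

For $M_0=\lceil e^{C''\Lambda}\rceil$ with $C''$ large, this is at most $c\gamma/2$. Thus $V(M_0)\ge c\gamma/8$. Finally, $\ln M_0=O(\ln M)$, so Lemma 7 gives both claims. □

The exponent $1/4$ is also optimal for the ensemble of a single on-line algorithm. In model (i) with $M=n$, Lemma 7 gives $V(2)\ge cn^{-1/4}/\sqrt{\ln n}$. Take two algorithms witnessing this bound up to a constant factor. Let $H_n$ be the output of the first. Let $H_{n-1}$ be the output of the second on $n-1$ examples, with $\perp$ inserted at a random position. As in Lemma 1, the insertion changes its expected risk by at most $1/(2\sqrt n)$, which is of lower order.

## V. Discussion, Conclusions, and Open Problems

We have determined the cost of competing with arbitrary algorithms trained on the entire sample. For $M\ge n$ and a fixed noise level, it is of order $\min\{1,(\ln M)/\sqrt n\}$ for the square loss, and of the order of the square root of this quantity for the worst bounded loss. These are the remainders that a separate validation set of $\sqrt n$ examples would give. In this sense label noise supplies such a set for free, and in the worst case supplies no more.

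The gain over sample splitting is that the learning curves may be arbitrary. If they are known to vary slowly near $n$, an ordinary hold-out gives comparable or better bounds with less computation.

Several questions remain open. For binary classification and polynomially many algorithms, our bounds leave the cost between $n^{-1/3}$ and $n^{-1/4}$, up to logarithmic factors. For constant $M$, there is a logarithmic gap between Theorem 4 and the lower bounds. We also do not know the optimal rate in Theorem 6, or for which algorithms its estimates can be computed efficiently.
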